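# Stochastic Complexities of Reduced Rank Regression by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Mathematical Symbols**

$M, H, N$ : numbers of input, hidden and output units; $p=\min\{H,M\}$
$w=(A,B)$ : parameter, with $A$ of size $H\times M$ and $B$ of size $N\times H$
$C=B_0A_0$ : true coefficient matrix, with rank $r$ and column space $E$
$\psi(w),\ K(w),\ J(z)$ : prior density, Kullback information, zeta function
$-\lambda,\ m$ : maximum pole of $J(z)$ and its order
$\|\cdot\|$ : Euclidean norm of a vector or of the entries of a matrix
$f\lesssim g$ : $f(\varepsilon)\le c\,g(\varepsilon)$ for some constant $c>0$ and all small $\varepsilon>0$
$f\asymp g$ : both $f\lesssim g$ and $g\lesssim f$

## Abstract

Aoyagi and Watanabe determined the maximum pole of the zeta function of reduced rank regression, together with its order, by recursive blowing-ups. Recent proofs use the joint density of singular values instead. We give a proof that needs neither. In the coordinates supplied by Gaussian elimination, different columns of the error matrix involve different variables, and the Jacobian is a monomial. The volume of the nearly true parameters is then comparable to a product of one-dimensional integrals, from which the pole and its order are read off for every true rank. The argument also gives the exact condition on the true parameter under which the formula holds.

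**Key words and phrases.** Stochastic complexity, reduced rank regression, learning coefficient, zeta function, Gaussian elimination.

## 1 Introduction

Reduced rank regression fits a linear map in the factored form $x\mapsto BAx$. Many pairs $(A,B)$ give the same map, and the set of such pairs can be singular. For example, if $A$ and $B$ are scalars and the true map is zero, the true parameters form two crossing lines. In a square centred at the origin, the set $|BA|\le\varepsilon$ has area of order $\varepsilon\log(1/\varepsilon)$. By the theory of Watanabe (2001, 2009), the power and the logarithm in such a volume determine the constants in the stochastic complexity

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).$$

Aoyagi & Watanabe (2005) found $\lambda$ and $m$ for all sizes and all true ranks. They first reduce to a zero true matrix and then resolve the singularity by an induction on blowing-ups. Aoyagi (2024) extended the result to deep linear networks, and Pepin Lehalleur & Rimányi (2024) identified $2\lambda$ with a codimension.

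The work closest to ours is Treisman (2026). Besides an argument by arcs, he gives a real-variable proof which reduces to a zero true matrix and then estimates the volume through the density of singular values. He obtains $\lambda$ and $m$ locally at every true parameter. He also reports a similar, independent candidate solution of problem O70 of the MAIS list, which we know only from his description. Shirodkar (2026, Section 13.2) likewise describes a reduction by ordered singular values. For a zero true matrix, Tian (2026) treats any number of factors by random matrix methods, and finds the leading constant for two factors from the Wishart density.

In this paper we also estimate the volume, but we use the substitution $A=LDU^{-1}$, with $L,U$ triangular and $D$ diagonal. The proof rests on the identity

$$(BA-C)U=(BL)D-CU.$$

No two columns on the right share a variable. Each column can therefore be treated alone, much like the scalar example above, and the true matrix $C$ does not have to be removed first.

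Section 2 passes from volumes to poles. Section 3 proves the facts about elimination that we need. Section 4 states and proves the theorem, including a necessary correction to its original hypothesis on the prior.

## 2 Bayesian learning models

Let $K(w)\ge0$ be the Kullback information from the true distribution to the model with parameter $w$. Assume that $K$ is real analytic, and that the prior density $\psi$ is a $C^\infty$ function with compact support. Two general results form the background of the theorem.

First, the zeta function

$$J(z)=\int K(w)^z\psi(w)\,dw\qquad(\operatorname{Re}z>0)$$

extends meromorphically to $\mathbf C$ (Atiyah, 1970).

Second, let $-\lambda$ be its maximum pole and $m$ the order of that pole. Watanabe (2001) proved that the average stochastic complexity for $n$ samples satisfies

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{1}$$

The generalization error $G(n)=F(n+1)-F(n)$, if it has an asymptotic expansion, then satisfies

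$$G(n)\cong\frac{\lambda}{n}-\frac{m-1}{n\log n}.\tag{2}$$

These results give $\lambda$ and $m$ their meaning, and they are the only results we quote without proof. To compute $\lambda$ and $m$ we use their standard description by volumes (Watanabe, 2009).

**Lemma 1** *Let $\lambda>0$ and let $m\ge1$ be an integer. If*

$$\int_{K\le\varepsilon^2}\psi\,dw\asymp\varepsilon^{2\lambda}\Big(\log\frac1\varepsilon\Big)^{m-1},$$

*then the maximum pole of $J(z)$ is $-\lambda$, and its order is $m$.*

**Proof**

For $0<\sigma<\lambda$, Fubini's theorem gives

$$\int K^{-\sigma}\psi\,dw=\sigma\int_0^\infty t^{-\sigma-1}\Big(\int_{K\le t}\psi\,dw\Big)dt.\tag{3}$$

The inner integral is at most $1$, and $\int_0^1t^{\lambda-\sigma-1}(\log\frac1t)^{m-1}dt=(m-1)!\,(\lambda-\sigma)^{-m}$. Hence (3) is finite, and it lies between positive multiples of $(\lambda-\sigma)^{-m}$ as $\sigma\uparrow\lambda$. So the meromorphic function $J$ is holomorphic for $\operatorname{Re}z>-\lambda$ and has a pole of order $m$ at $-\lambda$.

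Q.E.D.

## 3 Gaussian elimination

Put $p=\min\{H,M\}$. We use three kinds of matrices.

- $L$ is $H\times H$ lower triangular with unit diagonal. Its off-diagonal entries vanish outside the first $p$ columns.
- $D$ is $H\times M$ diagonal, with diagonal entries $t_1,\dots,t_p$.
- $U$ is $M\times M$ upper triangular with unit diagonal. Its off-diagonal entries vanish outside the first $p$ rows.

The matrices $L$ form a group, as do the matrices $U$. A triple $(L,D,U)$ has $HM$ free entries.

The next lemma is classical. Part (a) is complete pivoting (Wilkinson, 1961), and Jacobians as in (b) are surveyed by Edelman & Rao (2005).

**Lemma 2**

*(a) After a permutation of its rows and of its columns, every $H\times M$ matrix can be written as $A=LDU^{-1}$, where the entries of $L$ and $U^{-1}$ lie in $[-1,1]$, $|t_1|\le\|A\|$ and $|t_{j+1}|\le2|t_j|$. In particular, $L,D,U$ stay bounded when $A$ does.*

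*(b) The map $(L,D,U)\mapsto LDU^{-1}$ is injective where $t_1\cdots t_p\ne0$. The absolute value of its Jacobian is $\prod_{j=1}^p|t_j|^{H+M-2j}$.*

**Proof**

The equation $A=LDU^{-1}$ says that $A=\sum_{j\le p}t_j\ell_jv_j$, where $\ell_j$ are the columns of $L$ and $v_j$ are the rows of $U^{-1}$.

(a) If $A=0$, take $D=0$ and let $L,U$ be identity matrices. Otherwise move an entry of largest absolute value to position $(1,1)$ and call it $t_1$. Write the first column as $t_1\ell_1$ and the first row as $t_1v_1$, so that $\ell_1$ and $v_1$ have entries in $[-1,1]$. The matrix $A-t_1\ell_1v_1$ vanishes in its first row and column, and its entries are at most $2|t_1|$ in absolute value. Repeat with the remaining block. Later permutations only reorder free entries of the vectors already found.

(b) If no $t_j$ vanishes, the same procedure without permutations recovers each $t_j,\ell_j,v_j$ from $A$. This proves injectivity. For a tangent vector $(\dot L,\dot D,\dot U)$, differentiation gives

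$$L^{-1}\dot AU=(L^{-1}\dot L)D+\dot D-D(U^{-1}\dot U).$$

The linear maps $\dot A\mapsto L^{-1}\dot AU$, $\dot L\mapsto L^{-1}\dot L$ and $\dot U\mapsto U^{-1}\dot U$ are unipotent, so they have determinant $1$. The three terms on the right lie below, on and above the diagonal, respectively. In them, $t_j$ multiplies the $H-j$ free entries in column $j$ of $L^{-1}\dot L$ and the $M-j$ free entries in row $j$ of $U^{-1}\dot U$. This gives the Jacobian.

Q.E.D.

## 4 Learning curves of reduced rank regression

Let $M,H,N\ge1$. The model is $y=BAx+\text{noise}$, with $x\in\mathbf R^M$, $y\in\mathbf R^N$ and standard Gaussian noise. The input density $q(x)$ has a positive definite second moment matrix $\mathcal X$. Let $(A_0,B_0)$ be a true parameter, and put $C=B_0A_0$ and $r=\operatorname{rank}C$. Then

$$K(w)=\frac12\int\|(BA-C)x\|^2q(x)\,dx=\frac12\operatorname{Tr}\big((BA-C)\mathcal X(BA-C)^T\big)$$

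lies between two positive multiples of $\|BA-C\|^2$. In view of Lemma 1, it is enough to find the order of

$$V(\varepsilon)=\int_{\|BA-C\|\le\varepsilon}\psi(w)\,dw.$$

**Main Theorem** (Aoyagi & Watanabe (2005))

*Suppose that $\psi(A_0,B_0)>0$ and that*

$$\operatorname{rank}A_0\le\max\Big\{r,\frac{H+r+M-N}2\Big\},\qquad\operatorname{rank}B_0\le\max\Big\{r,\frac{H+r+N-M}2\Big\}.\tag{$*$}$$

*Then the maximum pole $-\lambda$ of $J(z)$ is given by*

$$2\lambda=\min_{0\le s\le p-r}\big\{(N+M)r-r^2+s(N-r)+(M-r-s)(H-r-s)\big\},\tag{4}$$

*where $s$ runs over integers. The value of $\lambda$ and the order $m$, and hence the constants in (1) and (2), are as follows.*

*Case (1) Suppose that $N+r\le M+H$, $M+r\le N+H$ and $H+r\le M+N$. Put*

$$\Delta=2(H+r)(M+N)+2MN-(H+r)^2-M^2-N^2.$$

- *(a) For $M+H+N+r$ even, $\lambda=\Delta/8$ and $m=1$.*
- *(b) For $M+H+N+r$ odd, $\lambda=(\Delta+1)/8$ and $m=2$.*

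*Case (2) For $M+H<N+r$, $\lambda=(HM-Hr+Nr)/2$ and $m=1$.*

*Case (3) For $N+H<M+r$, $\lambda=(HN-Hr+Mr)/2$ and $m=1$.*

*Case (4) For $M+N<H+r$, $\lambda=MN/2$ and $m=1$.*

This statement corrects the original in two places.

First, the range of $s$ is printed there as $0\le s\le\min\{M+r,H+r\}$. That is a misprint, and the original proof uses the range in (4).

Second, the original assumes only $\psi(A_0,B_0)>0$, which is not enough. Take $M=H=N=1$ and $\psi$ supported near $(A_0,B_0)=(1,0)$. Then $V(\varepsilon)\asymp\varepsilon$, so $m=1$, whereas Case (1)(b) gives $m=2$. Remark 1 below shows that $(*)$ excludes exactly the true parameters for which the original statement is false. Remark 2 shows that it is no restriction for the usual priors.

### Separation of the columns

Substitute $A=LDU^{-1}$, and replace $B$ by the variable $BL$. The latter change has Jacobian $1$. Let $b_j$ and $u_j$ denote the columns of $BL$ and $U$. Then

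$$(BA-C)U=(f_1,\dots,f_M),\qquad f_j=\begin{cases}t_jb_j-Cu_j,&j\le p,\\-Cu_j,&j>p.\end{cases}\tag{5}$$

By Lemma 2(b), the measure $dA\,dB$ becomes the product of the measures

$$d\mu_j=\begin{cases}|t_j|^{H+M-2j}\,dt_j\,db_j\,du_j,&j\le p,\\du_j,&j>p,\end{cases}$$

and of Lebesgue measure in the variables absent from (5), namely $L$ and the $b_j$ with $j>M$. Here $du_j$ refers to the free entries of $u_j$, which are the first $\min\{j-1,p\}$.

For a bounded measurable set $\Omega_j$ in the variables of $\mu_j$, put

$$V_j(\varepsilon)=\mu_j\big(\Omega_j\cap\{\|f_j\|\le\varepsilon\}\big).$$

Let $E$ be the column space of $C$. Put $g_j=M+H+r+1-2j$ and

$$\tau_j(\varepsilon)=\begin{cases}\varepsilon^N,&j\le r,\\\varepsilon^{\min\{N,g_j\}},&r<j\le p,\ g_j\ne N,\\\varepsilon^N\log(1/\varepsilon),&r<j\le p,\ g_j=N,\\\varepsilon^r,&p<j\le M.\end{cases}$$

**Lemma 3** *Assume that the first $r$ columns of $C$ are linearly independent.*

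*(a) For every bounded $\Omega_j$, we have $V_j\lesssim\tau_j$.*

*(b) Let $\Omega_j$ be a neighborhood of a zero of $f_j$. If $r<j\le p$, assume that at this zero, $t_j\ne0$ implies $g_j>N$, and $b_j\notin E$ implies $g_j<N$. Then $V_j\gtrsim\tau_j$.*

**Proof**

For fixed $u_j$ and $t_j\neq0$, the inequality $\|f_j\|\le\varepsilon$ says that $b_j$ lies in the ball of radius $\varepsilon/|t_j|$ about $Cu_j/t_j$. We therefore have the following.

(†) A bounded region on which $|t_j|$ is bounded away from $0$ contributes $\lesssim\varepsilon^N$ to $V_j$. A neighborhood of a zero of $f_j$ with $t_j\ne0$ contributes $\gtrsim\varepsilon^N$.

Let $j\le r$. Then $\|Cu_j\|$ is at least the distance from column $j$ of $C$ to the span of the earlier columns, which is positive. Since $b_j$ is bounded, $\|f_j\|\le\varepsilon$ keeps $|t_j|$ away from $0$ for small $\varepsilon$. So (†) gives both (a) and (b).

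Let $j>r$. Replace the first $r$ entries of $u_j$ by the orthogonal projection $\xi$ of $f_j$ onto $E$. The first $r$ columns of $C$ are a basis of $E$, so this is a diffeomorphism with constant Jacobian. If $j>p$, then $f_j=\xi$, and both claims follow.

It remains to treat $r<j\le p$. Let $\eta$ be the projection of $b_j$ onto $E^\perp$, a space of dimension $N-r$. Then

$$\|f_j\|^2=\|\xi\|^2+t_j^2\|\eta\|^2.$$

Fix $\rho>0$. On the region where $|t_j|,\|\xi\|,\|\eta\|\le\rho$ and the other coordinates lie in a fixed ball, the measure of $\{\|f_j\|\le\varepsilon\}$ is of order

$$\varepsilon^r\int_0^\rho\min\{1,\varepsilon/t\}^{N-r}\,t^{H+M-2j}\,dt\ \asymp\ \varepsilon^{g_j}+\varepsilon^N\int_\varepsilon^\rho t^{g_j-N-1}\,dt\ \asymp\ \tau_j(\varepsilon).\tag{6}$$

A large region gives (a). A small region gives (b) at a zero with $t_j=0$ and $\eta=0$.

At a zero with $t_j\ne0$ we have $g_j>N$, and (†) gives (b). At a zero with $t_j=0$ and $\eta\ne0$ we have $g_j<N$. There the points of $\Omega_j$ with $|t_j|,\|\xi\|\le c\varepsilon$, for a small constant $c$, contribute $\gtrsim\varepsilon^{g_j}=\tau_j$.

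Q.E.D.

### Proof of Main Theorem

We show that $V\asymp\tau_1\cdots\tau_M$. A change of bases in $\mathbf R^M$ and $\mathbf R^H$ replaces $(A,B,C)$ by $(PAQ,BP^{-1},CQ)$. It multiplies Lebesgue measure by a constant, and $\|BA-C\|$ by a factor bounded above and away from zero. Since $\tau_j(c\varepsilon)\asymp\tau_j(\varepsilon)$ for every $c>0$, we may choose the bases separately for the two bounds.

**(Upper bound)**

Choose the basis of $\mathbf R^M$ so that any $r$ columns of $C$ are independent. To do so, write $C=C_1C_2$ with $C_2$ of size $r\times M$. As $C_2$ has rank $r$, some invertible $Q$ makes $C_2Q$ the Vandermonde matrix $(j^{i-1})_{i\le r,\,j\le M}$.

By Lemma 2(a), the support of $\psi$ is covered by finitely many pieces, one for each permutation of the rows and columns of $A$, on which $L,D,U$ and $BL$ are bounded. On every piece the permuted $C$ satisfies the assumption of Lemma 3. By (5), $\|BA-C\|\le\varepsilon$ implies $\|f_j\|\le c\varepsilon$ for all $j$. Enclose the piece in a product of bounded sets. Since $\psi$ is bounded, Fubini's theorem and Lemma 3(a) show that the piece contributes

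$$\lesssim\prod_jV_j(c\varepsilon)\lesssim\prod_j\tau_j(\varepsilon)$$

to $V(\varepsilon)$.

**(Lower bound)**

Put $\alpha=\operatorname{rank}A_0$ and $\beta=\operatorname{rank}B_0$. Take a basis $x_1,\dots,x_M$ of $\mathbf R^M$ whose last $M-\alpha$ vectors span $\ker A_0$ and whose last $M-r$ vectors span $\ker C$. The preimage $B_0^{-1}(E)$ has dimension $H-\beta+r$ and contains the independent vectors $A_0x_1,\dots,A_0x_\alpha$. Extend these vectors to a basis of the preimage, and then to a basis of $\mathbf R^H$.

In these bases the first $r$ columns of $C$ are independent. The parameter $(A_0,B_0)$ is the image of a point at which $L$ and $U$ are identity matrices, every $f_j$ vanishes, and

$$t_j=1\ \ (j\le\alpha),\qquad t_j=0\ \ (j>\alpha),\qquad b_j\in E\ \ (j\le H-\beta+r).$$

We check the assumption of Lemma 3(b) for $r<j\le p$.

- If $t_j\ne0$, then $r<j\le\alpha$. So $(*)$ gives $2j\le H+r+M-N$, that is, $g_j>N$.
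- If $b_j\notin E$, then $H\ge j>H-\beta+r$. So $\beta>r$, and $(*)$ gives $g_j\le M-H-r+2\beta-1<N$.

Take a small product neighborhood of this point. On it $\psi$ is bounded away from zero, and by (5) the inequalities $\|f_j\|\le c\varepsilon$ imply $\|BA-C\|\le\varepsilon$ for a small constant $c$. The injectivity in Lemma 2(b), Fubini's theorem and Lemma 3(b) give

$$V(\varepsilon)\gtrsim\prod_jV_j(c\varepsilon)\gtrsim\prod_j\tau_j(\varepsilon).$$

**(Evaluation)**

Lemma 1 now yields

$$2\lambda=rN+\sum_{j=r+1}^p\min\{N,g_j\}+r(M-p),\qquad m=1+\#\{j:\ r<j\le p,\ g_j=N\}.\tag{7}$$

To put this in the stated form, let $h(k)=kN+(M-k)(H+r-k)$. The expression in braces in (4) is $h(r+s)$. Since $h(p)=pN+r(M-p)$ and $h(j-1)-h(j)=g_j-N$, we have

$$h(k)=rN+\sum_{j=r+1}^kN+\sum_{j=k+1}^pg_j+r(M-p)\qquad(r\le k\le p).$$

The $g_j$ decrease strictly. So $2\lambda$ is the minimum of $h$ over the integers in $[r,p]$, and $m$ is the number of minimizers. This proves (4).

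Finally,

$$h(k)=(k-\kappa)^2+\frac\Delta4,\qquad\kappa=\frac{M+H+r-N}2.$$

In Case (1) we have $r\le\kappa\le p$. If $\kappa$ is an integer, it is the only minimizer. Otherwise the minimizers are $\kappa\pm\frac12$. This gives (a) and (b).

In Case (2) we have $\kappa<r$. The only minimizer is $r$, and $h(r)=HM-Hr+Nr$.

In Case (3) we have $\kappa>H$, and $p=H$ because $r\le N$. The only minimizer is $H$, and $h(H)=HN-Hr+Mr$.

In Case (4) we have $\kappa>M$, and $p=M$ because $r\le N$. The only minimizer is $M$, and $h(M)=MN$.

Q.E.D.

**Remark 1**

Condition $(*)$ is sharp: if it fails, the conclusion fails for every prior supported close enough to $(A_0,B_0)$. This can be read from Theorem A′ of Treisman (2026). It also follows from our upper bound.

The map $(A,B)\mapsto(B^T,A^T)$ exchanges $M$ with $N$ and exchanges the two inequalities in $(*)$. It preserves $V$ and the stated values of $\lambda$ and $m$. So we may assume that the first inequality fails. This means that $\alpha=\operatorname{rank}A_0$ satisfies $r<\alpha\le p$ and $g_\alpha\le N$.

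In Lemma 2(a), setting $t_\alpha,\dots,t_p$ to zero moves $A$ by $O(|t_\alpha|)$ to a matrix of rank less than $\alpha$. Hence $|t_\alpha|$ is bounded away from zero for $A$ near $A_0$. By (†), the factor $\tau_\alpha$ in the upper bound improves to $\varepsilon^N=o(\tau_\alpha)$. Then (3) gives $J(-\sigma)=o((\lambda-\sigma)^{-m})$ as $\sigma\uparrow\lambda$, so $J$ has no pole of order $m$ at $-\lambda$.

**Remark 2**

The function $K$ depends on the true parameter only through $C$. So the theorem applies as soon as $\psi$ is positive at some factorization of $C$ satisfying $(*)$, for example one whose factors both have rank $r$.

In particular, it applies to every true parameter inside a ball about the origin on which $\psi>0$. Indeed, put $A_1=\Pi A_0$ and $B_1=B_0\Pi'$, where $\Pi$ and $\Pi'$ are the orthogonal projections onto $(\ker B_0)^\perp$ and the column space of $A_1$. Then $B_1A_1=C$, both factors have rank $r$, and neither norm has increased.

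## 5 Discussion and Conclusion

We have derived the theorem of Aoyagi and Watanabe from one classical matrix factorization and the one-variable integral (6). Formula (7) also explains the answer. A column with $r<j\le p$ can be made small in two ways. Bringing $b_j$ close to $Cu_j/t_j$ costs a factor $\varepsilon^N$ in volume, while making both $t_j$ and $Cu_j$ small costs $\varepsilon^{g_j}$. The cheaper way gives the exponent, and a tie gives a logarithm. The $g_j$ decrease in steps of two, so there is at most one tie. This accounts for the bound $m\le2$ and for the parity condition.

Elimination steps already occur inside the blowing-ups of Aoyagi & Watanabe (2005), where the transformed error function is carried through an induction. Here the elimination involves $A$ alone, and the error function is transformed once, in (5).

The integrand of (6) has a counterpart in Section 4.4 of Treisman (2026), with singular values in place of the $t_j$. That proof needs a three-step local normal form to remove $C$, the Laguerre density, and two-sided estimates of its Vandermonde factor. Because the singular values must be kept in order, it then needs a linear program and a Laplace estimate on a polyhedral cone. None of these steps occurs here. The Jacobian is exactly a monomial, the $t_j$ range over independent intervals, and the entries of $U$ absorb $C$.

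The method gives the order of $V(\varepsilon)$, which is all that (1) and (2) require. It does not give the leading constant, which Tian (2026) computes for $C=0$ and a Gaussian prior.

## References

[1] Aoyagi, M. (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks.* **172** 106132.

[2] Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks.* **18** 924-933.

[3] Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure and Appl. Math.* **23** 145-150.

[4] Edelman, A. and Rao, N. R. (2005). Random matrix theory. *Acta Numerica.* **14** 233-297.

[5] Pepin Lehalleur, S. and Rimányi, R. (2024). Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

[6] Shirodkar, T. P. (2026). Dead directions: geometric singular learning. arXiv:2606.05957.

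[7] Tian, J. (2026). Small-ball asymptotics of Gaussian matrix products: open Fermi shells and the Grassmannian. arXiv:2611.22414.

[8] Treisman, Z. (2026). Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638.

[9] Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation.* **13** (4) 899-933.

[10] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

[11] Wilkinson, J. H. (1961). Error analysis of direct methods of matrix inversion. *Journal of the ACM.* **8** (3) 281-330.
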